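\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\title{When Does a Double-Commutator Null Vector Round to a Symmetry?\\
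A Classification and an Index Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double-commutator approach to group selection computes a matrix that commutes with a covariance and rounds it to the nearest permutation. We determine the symmetry groups $G\le S_M$ for which this step works. Every matrix in the linear span of $G$ has a nearest permutation in $G$ if and only if $G$ is a wreath product $H\wr S_m$ with $H$ regular. Our main result is the probabilistic counterpart. For every transitive $G$, a standard Gaussian matrix in the span of $G$ rounds into $G$ with probability $1/[W:G]+O(M^{-c})$, where $W$ is the double centralizer of $G$ in $S_M$ and the constants are absolute. The only possible limiting success probabilities are therefore $1,\frac12,\frac13,\ldots$ and $0$, and all of them occur. The upper bound holds for every generator basis whose span contains $G$. We also show that each individual symmetry is returned with probability $M^{-\Theta(\kappa)}$, where $\kappa M$ is the dimension of the span. Rounding thus succeeds always for cyclic groups, with inverse-polynomial probability for dihedral groups, and with exponentially small probability for $S_K\wr S_P$ when $K\ge3$ and $P\ge2$. The proof rests on a stability theorem relating the order of a transitive group to the dimension of its span, and does not use the classification of finite simple groups.
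\end{abstract}

\medskip\noindent\textbf{Index Terms}: Group selection, double commutator, Hungarian rounding, permutation polytope, random assignment, double centralizer.

\section{Introduction}

Thornton~\cite{thornton} proposes to recover the group $\Aut(\mb R)$ of permutations commuting with an $M\times M$ covariance $\mb R$ by alternating two steps. A generalized eigenvalue problem (GEVP) produces a null vector $\mb A$ of the double commutator $[\mb R,[\mb R,\cdot\,]]$, that is, a matrix commuting with $\mb R$. The Hungarian algorithm then finds a permutation attaining
\begin{equation}\label{eq:opt}
\opt(\mb A)=\max_{\sigma\in S_M}\langle\mb A,\mb P_\sigma\rangle,
\end{equation}
which is a nearest permutation in the Frobenius norm. We say that $\mb A$ \emph{rounds into} $G$ if some maximizer lies in $G$. Complex matrices are rounded through their real parts.

When the generator basis is rich enough to express every element of $G=\Aut(\mb R)$, the null space contains the whole algebra
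\[
\V_G=\mathrm{span}_{\mathbb R}\{\mb P_g:g\in G\},
\]
and the GEVP cannot prefer one of its elements to another. Experiments with random null vectors of the 6-cycle in~\cite{thornton} show that rounding can then leave $G$. This suggests a question about the group alone.

\begin{problem}[Rounding]\label{prob}
For which $G\le S_M$ does every element of $\V_G$ round into $G$? For other groups, what is the probability $p(G)$ that a standard Gaussian element of $\V_G$ does so?
\end{problem}

Here ``standard'' refers to the Frobenius inner product, so the direction of the matrix is uniform.

\subsection{The Rounding Landscape}

The algebra $\V_G$ is the double commutant of $G$ among all matrices. The answer to Problem~\ref{prob} is governed by the same construction carried out among permutations:
\begin{equation}\label{eq:W}
H=C_{S_M}(G),\qquad W=C_{S_M}(H)\supseteq G.
\end{equation}
For transitive $G$, rounding succeeds asymptotically as often as a uniformly random guess from $W$.

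\subsection{Contributions}

\begin{enumerate}
\item We classify the groups, of every degree, for which rounding never fails (Theorem~\ref{thm:exact}).
\item We prove $p(G)=|G|M^{-\Theta(\kappa)}$ for transitive $G$, where $\kappa=\dim\V_G/M$ (Theorem~\ref{thm:single}).
\item We prove the index law $p(G)=1/[W:G]+O(M^{-c})$ uniformly over transitive groups, and show that a larger null space cannot improve on it (Theorem~\ref{thm:index}). The main ingredient is the dichotomy of Proposition~\ref{prop:dich}.
\item We apply these results to the named families of~\cite{thornton}, and obtain a recovery guarantee for repeated rounding that needs no knowledge of the coordinates (Section~\ref{sec:alg}).
\end{enumerate}

\subsection{Related Work}

\textbf{Sequential GEVP.} For its named families, \cite{thornton} bypasses rounding by testing known generators. The companion paper~\cite{framework} suggests searching a degenerate null space for directions that round well, and~\cite[Thm.~11.6]{matched} obtains full recovery under a generating-completeness hypothesis on the basis. Our results measure the set of good directions in terms of $G$. We know of no earlier treatment of Problem~\ref{prob}.

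\textbf{Compact groups.} A permutation group is compact if the \emph{section} of the Birkhoff polytope by $\V_G$ is the permutation polytope $\mathrm{conv}\{\mb P_g\}$; see~\cite{tinhofer,godsil,ekp}, and~\cite{bhnp} for these polytopes. Exact rounding asks the same of the orthogonal \emph{projection}. This is strictly stronger: all cycles are compact~\cite{tinhofer}, but rounding is not exact for $D_M$ when $M\ge5$.

\textbf{Random assignment.} For independent standard Gaussian entries, the expected optimum is asymptotic to $M\sqrt{2\log M}$~\cite{mordant,lifshits}. Our matrices can have as few as $M$ degrees of freedom. Lemma~\ref{lem:assign} gives a lower bound that uses only the covariances within single rows and columns.

\textbf{Orders of permutation groups.} Evdokimov and Ponomarenko~\cite{ep} bound base sizes of primitive cellular algebras by parameters of the standard representation. Proposition~\ref{prop:dich} is in that spirit, but we need all transitive groups, the sharp leading constant, and the near-extremal cases. One step of its proof borrows Babai's technique of distinguishing pairs by random points~\cite{babai}.

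\textbf{Spectral matching.} Rounding a spectral relaxation by linear assignment is common in graph matching; see~\cite{fan} for an analysis on Gaussian graph models. Automorphism groups of graphs with bounded eigenvalue multiplicity can be computed in polynomial time by other methods~\cite{bgm}.

\section{Mathematical Preliminaries}

Throughout, $M\ge2$, $\mb P_g\mb e_x=\mb e_{gx}$, $G_x$ is a point stabilizer, and $\Pi_G$ is the orthogonal projector onto $\V_G$. For a subgroup $U$, the matrix $\mb Q_U=|U|^{-1}\sum_{u\in U}\mb P_u$ is the orthogonal projector that averages over $U$-orbits. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\E_g$ for the average over $G$. ``Large $M$'' means $M$ above an absolute constant, and all asymptotic estimates are uniform in $G$.

We use Gaussian concentration~\cite[Thm.~5.8]{blm}: if $F$ is the maximum of finitely many centered jointly Gaussian variables of variance at most $v$, then
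\begin{equation}\label{eq:conc}
\Pr(F\le\E F-a)\le e^{-a^2/(2v)}\qquad(a\ge0).
\end{equation}

\subsection{The Rounding Cone}

Let $\C$ be the closed convex cone of real matrices for which the identity attains~\eqref{eq:opt}. It contains every matrix whose diagonal entries are maximal in their rows. Hence
\begin{equation}\label{eq:cone}
\|\mb Z\|_\infty\le t/2\ \Longrightarrow\ t\mb I\pm\mb Z\in\C.
\end{equation}
Let $\mb A$ be standard Gaussian in $\V_G$. For $g\in G$ and $\sigma\ne g$, the functional $\langle\cdot,\mb P_g-\mb P_\sigma\rangle$ is nonzero at $\mb P_g\in\V_G$. So almost surely a maximizer in $G$ is the only maximizer. Since $\mb P_g\mb A$ has the law of $\mb A$,
\begin{equation}\label{eq:pq}
p(G)=|G|\Pr(\mb A\in\C).
\end{equation}

\subsection{The Double Centralizer}

Let $G$ be transitive, with $H$ and $W$ as in~\eqref{eq:W}. Then $H$ is semiregular, meaning that its point stabilizers are trivial, and the $H$-orbit of $x$ is the set of fixed points of $G_x$~\cite[Thm.~4.2A]{dm}. Call these orbits \emph{blocks}, and put
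\[
h=|H|,\qquad m=M/h,\qquad \kappa=\dim\V_G/M.
\]
An element of $W$ is determined by the images of one point from each block, and these may be any $m$ points in distinct blocks. Thus $W\cong H\wr S_m$ and
\begin{equation}\label{eq:orderW}
(M/e)^m\le|W|=h^m m!\le M^m.
\end{equation}
The centralizer of $W$ is again $H$. Let $r$ be the number of $G$-orbits on ordered pairs, which is also the number of $G_x$-orbits on points. The lengths of the latter are the \emph{subdegrees}.

\subsection{The Covariance of a Null Vector}

\begin{lemma}\label{lem:cov}
Let $G$ be transitive and $\mb T=M^{-1}\sum_y\mb Q_{G_y}$.
\begin{enumerate}
\item[(i)] $\mb T$ is central in $\V_G$, $\Tr\mb T=r$, and $\mb I/m\preceq\mb T\preceq\mb I$.
\item[(ii)] With $\mb S=\mb T^{-1}$, every row and column of a standard Gaussian $\mb A\in\V_G$ has covariance $\mb S/M$. Every entry has variance $\kappa/M$, and $1\le\kappa\le m$.
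\item[(iii)] Every spectral projector $\mb E$ of $\mb S$ satisfies $\dim\mb E\V_G=\Tr\mb E\mb S$. All eigenvalues of $\mb S$ are at most $\sqrt{\kappa M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\mb T=\E_g[\Tr(\mb P_g)\mb P_g]$, which is central. Each $\mb Q_{G_y}$ is a projector of rank $r$. It dominates the coordinate projector $\mb D_y$ onto the block of $y$, and $\sum_y\mb D_y=h\mb I$.

(ii) The identity
\[
\E_g[\langle\mb X,\mb P_g\rangle\mb P_g]=\mb T\,\Pi_G(\mb X)
\]
holds for $\mb X=\mb P_u$, $u\in G$, by the substitution $g\mapsto ug$. Both sides vanish on $\V_G^\perp$, so it holds for all $\mb X$. Taking $\mb X=\mb v\mb e_x^T$ gives
\[
\Pi_G(\mb v\mb e_x^T)\mb e_x=\mb S\,\E_g[v_{gx}\mb e_{gx}]=\mb S\mb v/M.
\]
The covariance of $\mb v^T\mb A\mb e_x$ and $\mb w^T\mb A\mb e_x$ is therefore $\mb w^T\mb S\mb v/M$. Rows behave in the same way because $\mb A^T$ has the law of $\mb A$. The diagonal of $\mb S$ is constant by transitivity, and $\Tr\mb S=\E\|\mb A\|_F^2=\kappa M$. The bounds on $\kappa$ follow from (i).

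(iii) Multiplication by $\mb E$ is an orthogonal projector on $\V_G$, so $\dim\mb E\V_G=\E\|\mb E\mb A\|_F^2=\Tr\mb E\mb S$. If $\mb E$ has rank $d$ and belongs to the eigenvalue $\lambda$, then $\mb E\V_G=\mb E\V_G\mb E$ gives $\lambda d\le d^2$. Hence $\lambda^2\le\lambda d\le\kappa M$.
\end{proof}

\section{When Rounding Is Exact}

\begin{theorem}[Classification]\label{thm:exact}
For $G\le S_M$ the following are equivalent.
\begin{enumerate}
\item[(i)] Every matrix in $\V_G$ rounds into $G$.
\item[(ii)] $p(G)=1$.
\item[(iii)] $\Pi_G$ maps the Birkhoff polytope onto $\mathrm{conv}\{\mb P_g:g\in G\}$.
\item[(iv)] $G$ is the centralizer of a semiregular group; that is, $G$ is the imprimitive wreath product of a regular group with a symmetric group.
\end{enumerate}
\end{theorem}

We call such groups \emph{exact}. Either factor in (iv) may be trivial.

\begin{proof}
The matrices in $\V_G$ that round into $G$ form a closed set, so (i) and (ii) are equivalent. Statement (i) says that the two polytopes in (iii) have the same support function on $\V_G$, so (i) and (iii) are equivalent.

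\emph{(iv) implies (i).} Let $G$ be the centralizer of a semiregular group $H$ of order $h$ with $m$ orbits, and let $\mb A\in\V_G$. Partition $\mb A$ by these orbits, and let $w_{ij}$ be the largest entry of the $(i,j)$ submatrix. The numbers of ones of $\mb P_\sigma$ in the submatrices, divided by $h$, form a doubly stochastic matrix. By Birkhoff's theorem,
\[
\langle\mb A,\mb P_\sigma\rangle\le h\max_{\pi\in S_m}\sum_j w_{\pi(j),j}.
\]
For an optimal $\pi$, choose a position attaining each $w_{\pi(j),j}$. The $H$-orbits of these positions form the support of an element of $G$. That element attains the bound, because $\mb A$ commutes with $H$.

\emph{(i) implies (iv).} All elements of $G$ have the same score against $-\mb Q_G$. A transposition of points in different $G$-orbits would have a larger score. So $G$ is transitive.

Fix $x$ and let $\mb Y=\Pi_G(\mb e_x\mb e_x^T)$. For $g\in G$, the score $\langle\mb Y,\mb P_g\rangle$ is $1$ if $gx=x$ and $0$ otherwise. Applying (i) to $-\mb Y$ gives $\min_{\sigma\in S_M}\langle\mb Y,\mb P_\sigma\rangle=0$. By duality for the assignment problem,
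\[
\mb Y=\mb u\mb 1^T+\mb 1\mb v^T+\mb N,\qquad \mb 1^T(\mb u+\mb v)=0,
\]
with $\mb N$ entrywise nonnegative. The matrices $\mb N$ and $\mb Y$ give the same score to every permutation. If $N_{ab}>0$, every $g\in G$ with $gb=a$ must therefore fix $x$. These elements form a coset of $G_b$, which equals $G_x$ by cardinality. Hence $a=b$ and $G_b=G_x$. Thus $\mb N$ is diagonal, is supported on the block of $x$, and has trace $1$.

Now let $\mb X\in\V_W$ be orthogonal to $\V_G$. Its row and column sums are all equal, and they vanish because $\mb 1\mb 1^T=M\mb Q_G\in\V_G$. Its diagonal is constant on blocks because it commutes with $H$. Consequently
\[
0=\langle\mb X,\mb Y\rangle=\langle\mb X,\mb N\rangle=X_{xx}.
\]
The same applies to $\mb P_g\mb X\mb P_{g'}$ for all $g,g'\in G$, so $\mb X=\mb 0$. Hence $\V_G=\V_W$. For $w\in W$, the matrix $\mb P_w\in\V_G$ has $w$ as its only maximizer, and (i) gives $w\in G$. So $G=W$.
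\end{proof}

\section{The Probability of a Single Symmetry}

The following estimate is proved in the Appendix.

\begin{lemma}[Correlated Assignment]\label{lem:assign}
Let $\mb B$ be a centered Gaussian $M\times M$ matrix with entries of variance $1$. Suppose that the covariance matrix of each row and of each column has operator norm at most $\lambda\le\sqrt M$. Then, uniformly,
\[
\E\opt(\mb B)\ge(1-o(1))M\sqrt{2\log(M/\lambda)}.
\]
\end{lemma}

\begin{lemma}[Diagonal Dominance]\label{lem:diag}
Let $\mb X=\xi\mb I/\sqrt M+\mb X'$, where $\xi$ is standard normal and independent of the centered Gaussian matrix $\mb X'$. Suppose that all entries of $\mb X$ have variance at most $\beta/M$, with $\beta\ge1$. For large $M$, the identity is the unique maximizer for $\mb X$ with probability at least $M^{-9\beta}$.
\end{lemma}

\begin{proof}
Put $u=2\sqrt{\beta\log M/M}$. An entry of $\mb X'$ exceeds $u$ with probability at most $M^{-2}/2$, and the same bound holds for falling below $-u$. So with probability at least $1/2$, all diagonal entries of $\mb X'$ are at least $-u$ and all others are at most $u$. It then suffices that $\xi>z:=4\sqrt{\beta\log M}$. This independent event has probability at least $e^{-z^2/2}/(6z)\ge2M^{-9\beta}$.
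\end{proof}

\begin{theorem}[Dimension Law]\label{thm:single}
For large $M$ and every transitive $G\le S_M$,
\[
|G|\,M^{-9\kappa}\le p(G)\le|G|\,M^{-\kappa/5}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:pq} we must estimate $\Pr(\mb A\in\C)$. Since $\mb I/\sqrt M$ is a unit vector of $\V_G$, Lemma~\ref{lem:diag} gives the lower bound.

By Lemma~\ref{lem:cov}, the matrix $\sqrt{M/\kappa}\,\mb A$ satisfies Lemma~\ref{lem:assign} with $\lambda=\sqrt M$. Hence $F=\max_\sigma\langle\mb A,\mb P_\sigma-\mb I\rangle$ has mean at least $(1-o(1))\sqrt{\kappa M\log M}$. Each term has variance at most $2M$, and $\mb A\in\C$ means $F\le0$. By~\eqref{eq:conc} this has probability at most $M^{-(1/4-o(1))\kappa}$.
\end{proof}

\section{Group Order versus Span Dimension}

Theorem~\ref{thm:single} is too coarse to decide when $p(G)$ tends to zero. To obtain sharp constants we first remove the top of the spectrum of $\mb S$. In this section $G$ is transitive.

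Fix $\eta=10^{-3}$. Let $\Lambda$ be the $\lceil(1-\eta)M\rceil$-th smallest eigenvalue of $\mb S$, and let $\mb E$ be the projector onto the eigenvalues at most $\Lambda$. Let $\mb S_0$ be obtained from $\mb S$ by replacing each eigenvalue $\lambda$ by $\min(\lambda,\Lambda)$, and put $\kappa_0=\Tr\mb S_0/M$. By Lemma~\ref{lem:cov}, $1\le\kappa_0\le\kappa\le m$ and
\begin{equation}\label{eq:trunc}
\rank\mb E\ge(1-\eta)M,\qquad\dim\mb E\V_G\le\kappa_0M.
\end{equation}
At least $\eta M$ eigenvalues of $\mb S_0$ equal $\Lambda$. Since $\Tr\mb T=r$, at least half of the eigenvalues of $\mb S$ are at least $M/(2r)$. Therefore
\begin{equation}\label{eq:kappa0}
\kappa_0\ge\eta\Lambda\ge\eta M/(2r).
\end{equation}

For $U\le G$ define the potential
\[
\phi(U)=M^{-1}\dim\big(\mb E\V_G(\mb I-\mb Q_U)\big)\in[0,\kappa_0].
\]

\begin{lemma}[Potential Drop]\label{lem:drop}
If $|Ux|\ge s$, then
\[
\phi(U)-\phi(U_x)\ge1-1/s-\eta.
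\]
If also $|Uy|\ge s$ and $|G_xy|=k$, then
\[
\phi(U)-\phi(U_x\cap U_y)\ge\frac{2(1-1/s)^2}{1+1/k}-2\eta.
\]
\end{lemma}

\begin{proof}
Let $U'$ be the stabilizer in $U$ of the $j\in\{1,2\}$ points $x_1,\ldots,x_j$ in question. Since $(\mb I-\mb Q_{U'})(\mb I-\mb Q_U)=\mb I-\mb Q_{U'}$, the space defining $\phi(U')$ lies in the space defining $\phi(U)$. It also lies in the kernel of $\mb Y\mapsto(\mb Y\mb e_{x_i})_{i\le j}$. So $M(\phi(U)-\phi(U'))$ is at least the rank of this map on the larger space.

Let matrices act diagonally on $(\mathbb R^M)^j$, and put
\begin{gather*}
\mb f=(\mb e_{x_i})_{i\le j},\qquad\mb v=(\mb I-\mb Q_U)\mb f,\\
\Xi(\mb w)=M\,\E_g[\mb P_g\mb w(\mb P_g\mb w)^T].
\end{gather*}
The image of the map is $\mb E$ applied to the range of $\Xi(\mb v)$. By~\eqref{eq:trunc} its dimension is at least $\rank\Xi(\mb v)-j\eta M$.

Replacing $g$ by $gu$ and averaging over $u\in U$ shows that $\Xi(\mb f)=\Xi(\mb v)+\Xi(\mb Q_U\mb f)$. Hence
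\[
\mb 0\preceq\Xi(\mb v)\preceq\Xi(\mb f),\qquad\Tr\Xi(\mb v)\ge jM(1-1/s).
\]
For $j=1$ we have $\Xi(\mb f)=\mb I$, so the rank of $\Xi(\mb v)$ is at least its trace. For $j=2$ the diagonal blocks of $\Xi(\mb f)$ are $\mb I$, and each off-diagonal block has $Mk$ nonzero entries, all equal to $1/k$. Thus
\[
\rank\Xi(\mb v)\ge\frac{(\Tr\Xi(\mb v))^2}{\|\Xi(\mb f)\|_F^2}
\ge\frac{4M^2(1-1/s)^2}{2M(1+1/k)}.\qedhere
\]
\end{proof}

\begin{proposition}[Small or Nearly Full]\label{prop:dich}
For large $M$, every transitive $G\le S_M$ satisfies at least one of
\begin{align}
|G|&\le M^{0.95\kappa_0},\tag{S}\\
\kappa&\ge(1-3M^{-1/8})\,m.\tag{F}
\end{align}
\end{proposition}

\begin{proof}
In a descending chain of subgroups, a step from $U$ to $U'$ has \emph{cost} $\log_M[U:U']$ and \emph{drop} $\phi(U)-\phi(U')$. The drops sum to at most $\kappa_0$.

\emph{Case 1: some subdegree $k$ satisfies $2\le k\le M^{7/8}$.} Start from $U=G$, and while $U$ is nontrivial take the first applicable step below.

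(a) If $U$ has an orbit of length between $2$ and $M^{1/4}$, stabilize one of its points. The cost is at most $1/4$ and the drop is at least $1/2-\eta$. Their ratio is below $0.51$.

Otherwise all nontrivial $U$-orbits are longer than $M^{1/4}$. Choose $x$ moved by $U$, and $y$ with $|G_xy|=k$.

(b) If $U$ fixes $y$, stabilize $x$. Since $|Ux|\le|G_yx|=k$, the cost is at most $7/8$. The drop is at least $1-\eta-o(1)$, and the ratio is below $0.88$.

(c) If $U$ moves $y$, stabilize both points. The cost is at most $1+\log_Mk$. For $k\le M^{1/8}$ this is at most $9/8$, and the drop is at least $4/3-2\eta-o(1)$. For $k>M^{1/8}$ it is at most $15/8$, and the drop is at least $2-2\eta-o(1)$. Both ratios are below $0.94$.

Summing the costs gives (S).

\emph{Case 2: every subdegree is $1$ or exceeds $M^{7/8}$.} Say that $y$ \emph{separates} $a$ and $b$ if they lie in different $G_y$-orbits. Put $\varepsilon=M^{3/4}/m$, and call $a\ne b$ \emph{close} if at most $\varepsilon M$ points separate them. By transitivity each point is close to the same number $s$ of points.

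Suppose that $s\ge M^{1/8}$. With $\mb D_y$ as in the proof of Lemma~\ref{lem:cov}, write
\[
\mb T=\frac{\mb I}{m}+\mb T',\qquad\mb T'=\frac1M\sum_y(\mb Q_{G_y}-\mb D_y)\succeq\mb 0.
\]
The entries of $\mb Q_{G_y}-\mb D_y$ lie in $[0,M^{-7/8}]$, and this matrix annihilates $\mb e_a-\mb e_b$ unless $y$ separates $a$ and $b$. For a close pair, therefore,
\[
(\mb e_a-\mb e_b)^T\mb T'(\mb e_a-\mb e_b)\le2\varepsilon M^{-7/8}=\frac{2M^{-1/8}}m.
\]
Fix $a$, and let $\mb v$ be the average of $\mb e_a-\mb e_b$ over the points $b$ close to $a$. Then $v_a=1$ and $\|\mb v\|^2=1+1/s$, so convexity gives $\mb v^T\mb T\mb v\le(1+3M^{-1/8})/m$. By Cauchy--Schwarz,
\[
1=v_a^2\le S_{aa}\,\mb v^T\mb T\mb v\le\kappa(1+3M^{-1/8})/m,
\]
which implies (F).

Suppose instead that $s<M^{1/8}$. Not all pairs are close, so $\varepsilon<1$ and $h<M^{1/4}$. Hence $r\le h+M^{1/8}\le2M^{1/4}$, and~\eqref{eq:kappa0} gives $\kappa_0\ge\eta M^{3/4}/4$. Since $\varepsilon\ge M^{-1/4}$, a list of $n=\lceil2M^{1/4}\log M\rceil$ independent uniform points fails to separate a given non-close pair with probability at most $M^{-2}$. So some list separates all such pairs. Its pointwise stabilizer $U$ has index at most $M^n$, and its orbits have length at most $s+1\le M^{1/4}$. Steps of type (a) alone take $U$ to the trivial group. Thus
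\[
\log_M|G|\le n+0.51\kappa_0\le0.95\kappa_0,
\]
which is (S).
\end{proof}

\begin{lemma}[Index Gap]\label{lem:gap}
If $\V_G\ne\V_W$, then $[W:G]\ge e^{m/50}$.
\end{lemma}

\begin{proof}
Both algebras equal their double commutants. Their commutants therefore differ, so $G$ and $W$ have different orbits on ordered pairs. Within blocks the orbits agree: they are the sets $\{(x,\theta x):1\le x\le M\}$ for $\theta\in H$. Hence $m\ge2$, and the remaining $h^2m(m-1)$ pairs, which form one $W$-orbit, contain a $G$-orbit $\Gamma$ of at most half that size.

Join two blocks if $\Gamma$ contains a pair meeting both. This graph is regular of positive degree, so a maximal matching has at least $m/4$ edges. We may thus choose $j=\lceil m/20\rceil$ pairs of $\Gamma$ lying in $2j$ distinct blocks. Reveal their images under a uniform $w\in W$ one pair at a time. After $i\le j-1\le(m-1)/20$ pairs, the next image is uniform on a set of size
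\[
h^2(m-2i)(m-2i-1)\ge0.81\,h^2m(m-1).
\]
It lies in $\Gamma$ with probability at most $1/1.62$. Elements of $G$ preserve $\Gamma$, so $|G|/|W|\le1.62^{-m/20}\le e^{-m/50}$.
\end{proof}

\section{The Index Law}

A null space may be larger than $\V_G$. To cover this, call a real random matrix \emph{admissible} for $G$ if it has the form $\mb A+\mb Y$, where $\mb A$ is standard Gaussian in $\V_G$ and $\mb Y$ is an independent centered Gaussian in $\V_G^\perp$ whose covariance operator is at most the identity. The real part of a standard Gaussian in any real or complex subspace containing $\V_G$ is admissible.

\begin{theorem}[Index Law]\label{thm:index}
There is an absolute constant $c>0$ such that the following hold for large $M$ and every transitive $G\le S_M$ with double centralizer $W$.
\begin{enumerate}
\item[(i)] $\displaystyle\Big|p(G)-\frac1{[W:G]}\Big|\le M^{-c}$.
\item[(ii)] Every admissible matrix rounds into $G$ with probability at most $1/[W:G]+M^{-c}$.
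\item[(iii)] If $\V_G\ne\V_W$, that probability is also at most $3e^{-cM/r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mb X=\mb A+\mb Y$ be admissible, and let $p_{\mb X}$ be the probability that it rounds into $G$. Taking $\mb Y=\mb 0$ gives $p(G)$.

The group $W$ is exact by Theorem~\ref{thm:exact}, which has two consequences. By~\eqref{eq:pq}, a standard Gaussian in $\V_W$ lies in $\C$ with probability $1/|W|$. Also, a maximizer for $\mb X$ that lies in $W$ is a maximizer for $\Pi_W\mb X$, because the two matrices have the same scores on $W$.

If $\V_G=\V_W$, then $\Pi_W\mb X=\mb A$ and $p_{\mb X}\le p(G)=|G|/|W|$. So assume $\V_G\ne\V_W$, and apply Proposition~\ref{prop:dich}.

\emph{Case (S).} The matrix $\mb L=(\mb S_0\mb S^{-1})^{1/2}$ is central in $\V_G$ and satisfies $\mb 0\preceq\mb L\preceq\mb I$. So $\mb A$ has the law of $\mb L\mb A+(\mb I-\mb L^2)^{1/2}\mb A'$, with $\mb A'$ an independent copy of $\mb A$. By Jensen's inequality, $\E\opt(\mb X)\ge\E\opt(\mb L\mb A)$.

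The rows and columns of $\mb L\mb A$ have covariance $\mb S_0/M$. The matrix $\mb S_0$ has constant diagonal $\kappa_0$, and norm at most $\kappa_0/\eta$ by~\eqref{eq:kappa0}. Lemma~\ref{lem:assign} with $\lambda=1/\eta$ gives
\[
\E\opt(\mb X)\ge0.999\,a,\qquad a=\sqrt{2\kappa_0M\log M}.
\]
Each score has variance at most $M$. By~\eqref{eq:conc} and a union bound over $G$,
\begin{align*}
p_{\mb X}&\le\Pr(\opt(\mb X)\le0.99a)+|G|e^{-(0.99a)^2/(2M)}\\
&\le M^{-0.009^2\kappa_0}+M^{-0.03\kappa_0}.
\end{align*}
Since $\kappa_0\ge\max(1,\eta M/(2r))$, this proves (ii) and (iii). It also proves (i), because~\eqref{eq:orderW} and $\kappa_0\le m$ give $[W:G]\ge(M^{0.05}/e)^m\ge M^{0.04}$.

\emph{Case (F).} Let $\mb Z$ be an independent standard Gaussian in $\V_W\cap\V_G^\perp$, so that $\mb A+\mb Z$ is standard in $\V_W$. By Lemma~\ref{lem:cov}(ii) for $W$ and for $G$, each entry of $\mb Z$ has variance at most $(m-\kappa)/M\le3M^{-1/8}m/M$. Put
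\begin{gather*}
t=M^{-1/32}\sqrt{m\log M/M},\\
\omega=3M^{-1/32}m\log M,\qquad\zeta=2M^{2-M^{1/16}/24}.
\end{gather*}
A union bound gives $\Pr(\|\mb Z\|_\infty>t/2)\le\zeta$.

The law of $\mb A-t\mb I$ has density $\exp(-t\Tr(\cdot)-Mt^2/2)$ with respect to that of $\mb A$. This is at least $e^{-\omega}$ unless the trace exceeds $2\sqrt{Mm\log M}$, which for $\mb A$ has probability at most $M^{-2m}$. Hence, for any random matrix $\mb B$ independent of $\mb A$,
\begin{multline}\label{eq:shift}
\Pr(\mb A-t\mb I+\mb B\in\C)\\
\ge e^{-\omega}\big(\Pr(\mb A+\mb B\in\C)-M^{-2m}\big).
\end{multline}

For the upper bound let $\mb Z_1=\Pi_W\mb Y$. Its covariance is at most that of $\mb Z$. So $\mb Z$ has the law of $\mb Z_1+\mb Z_2$ for a centered Gaussian $\mb Z_2$ independent of $(\mb A,\mb Y)$. The entry variances of $\mb Z_2$ are at most those of $\mb Z$, so $\Pr(\|\mb Z_2\|_\infty>t/2)\le\zeta$. Recall that $\mb X\in\C$ implies $\mb A+\mb Z_1\in\C$. By~\eqref{eq:cone} and~\eqref{eq:shift},
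\begin{align*}
1/|W|&=\Pr(\mb A+\mb Z_1+\mb Z_2\in\C)\\
&\ge(1-\zeta)\Pr(\mb A-t\mb I+\mb Z_1\in\C)\\
&\ge(1-\zeta)e^{-\omega}\big(\Pr(\mb X\in\C)-M^{-2m}\big).
\end{align*}
Each $\mb P_g^{-1}\mb X$ with $g\in G$ is admissible as well. Summing over $g$ and using $|G|\le M^m$ yields
\begin{equation}\label{eq:upper}
p_{\mb X}\le\frac{e^{\omega}}{(1-\zeta)[W:G]}+M^{-m}.
\end{equation}

For the lower bound, if $\mb A-t\mb I+\mb Z\in\C$ and $\|\mb Z\|_\infty\le t/2$, then $\mb A\in\C$ by~\eqref{eq:cone}. So~\eqref{eq:pq} and~\eqref{eq:shift} with $\mb B=\mb Z$ give
\begin{equation}\label{eq:lower}
p(G)\ge\frac{e^{-\omega}}{[W:G]}-M^{-m}-\zeta M^m.
\end{equation}

For large $M$ we have $\omega\le m/100$. Lemma~\ref{lem:gap} and~\eqref{eq:upper} then give $p_{\mb X}\le3e^{-m/100}$. This proves (iii), since $r\ge h$ implies $m\ge M/r$. If $m>\log M$, both $p_{\mb X}$ and $1/[W:G]$ are at most $3M^{-1/100}$, which proves (i) and (ii). If $m\le\log M$, then $\omega\le3M^{-1/32}\log^2M$ and $\zeta M^m\le1/M$, so (i) and (ii) follow from~\eqref{eq:upper} and~\eqref{eq:lower}.
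\end{proof}

\begin{example}[Every limit occurs]
Let $G=(\mathbb Z_a\wr S_2)\times\mathbb Z_k$ act on the product set of $M=2ak$ points, with $a\ge2$. A point stabilizer fixes exactly $ak$ points. So $|W|=2a^2k^2$, while $|G|=2a^2k$. For fixed $k$, therefore, $p(G)\to1/k$ as $a\to\infty$. Dihedral groups give the limit $0$, as shown next.
\end{example}

\section{Named Families and a Sampling Algorithm}\label{sec:alg}

\subsection{The Named Families}

As in~\cite{thornton}, let $G_L=(\cdots(S_{K_1}\wr S_{K_2})\cdots)\wr S_{K_L}$ act on $M=\prod_iK_i$ points, with all $K_i\ge2$.

\begin{corollary}[Three Regimes]\label{cor:named}
The following hold, with $M$ large in the inequalities.
\begin{enumerate}
\item[(i)] $\mathbb Z_M$, $S_M$ and $S_2\wr S_P$ are exact. This includes $D_3$ and $D_4$.
\item[(ii)] $D_M$ is not exact for $M\ge5$, and $M^{-17}\le p(D_M)\le2M^{-c}$.
\item[(iii)] If $L\ge3$, or if $L=2$ and $K_1\ge3$, then $G_L$ is not exact and $p(G_L)\le3e^{-cM/(L+1)}$.
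\end{enumerate}
The upper bounds hold for every admissible matrix. The remaining family, $S_K^P$ with $P\ge2$, is intransitive and hence never exact.
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:exact}. For $D_M$, the group $W$ is $S_M$ for odd $M$ and $S_2\wr S_{M/2}$ for even $M$. Also $\kappa\le|D_M|/M=2$. Theorems~\ref{thm:exact}, \ref{thm:single} and~\ref{thm:index} give (ii). For $G_L$ we have $r=L+1$, with $h=2$ if $K_1=2$ and $h=1$ otherwise. The group $W$ has at most $h+1$ orbits on pairs. In the cases listed in (iii) this is less than $r$, so $\V_{G_L}\ne\V_W$ and Theorem~\ref{thm:index}(iii) applies.
\end{proof}

Part (ii) shows that the error in the index law cannot be made smaller than every power of $M$.

\subsection{Recovery in Unknown Coordinates}

Algorithm~\ref{alg} rounds a Gaussian vector from the full null space of the double commutator. Given an eigenbasis of $\mb R$, one trial costs $O(M^3)$ exact arithmetic operations.

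\begin{algorithm}[t]
\caption{One trial of Gaussian null-vector rounding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Hermitian $\mb R$ with spectral projectors $\mb E_i$
\STATE Draw $\mb B\in\mathbb C^{M\times M}$ with all real and imaginary parts independent standard normal
\STATE $\mb X\leftarrow\mathrm{Re}\sum_i\mb E_i\mb B\mb E_i$
\STATE Find $\sigma$ maximizing $\langle\mb X,\mb P_\sigma\rangle$
\STATE Accept $\sigma$ if $\mb P_\sigma\mb R=\mb R\mb P_\sigma$
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Completeness by Repetition]
Let $G=\Aut(\mb R)$ be transitive, and let $\mu=M^{-1}\sum_i(\rank\mb E_i)^2$ be the average eigenvalue multiplicity. For large $M$, a trial returns each $g\in G$ with the same probability, which is at least $M^{-9\mu}$. The expected number of trials until the accepted permutations generate $G$ is at most $M^{9\mu}\log_2|G|$.
\end{corollary}

\begin{proof}
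The sum in step~2 is a standard Gaussian in the commutant of $\mb R$, viewed as a real Euclidean space. That space contains $\V_G$ and is invariant under multiplication by $G$. As in~\eqref{eq:pq}, all elements of $G$ are therefore equally likely. Transitivity makes the diagonal of each $\mb E_i$ constant, so $X_{ab}$ has variance $\sum_i(\mb E_i)_{aa}(\mb E_i)_{bb}=\mu/M$. Lemma~\ref{lem:diag} now applies. Until $G$ is generated, each trial at least doubles the current subgroup with probability at least $M^{-9\mu}$.
\end{proof}

\begin{remark}
Suppose that the complex permutation representation of $G$ is multiplicity-free, as it is for $\mathbb Z_M$, $D_M$ and $G_L$. The eigenspaces of a generic $G$-invariant Hermitian $\mb R$ are then the irreducible constituents, and its commutant is the complex span of $G$. In that case Algorithm~\ref{alg} returns an element of $G$ with probability exactly $p(G)$.
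\end{remark}

\section{Discussion}

\subsection{Scope}

Theorem~\ref{thm:index}(ii) bears on the basis-design problem (O2) of~\cite{thornton}. Once the span of the basis contains a transitive $\Aut(\mb R)$, no choice of basis lets a uniformly random null direction beat the reciprocal index by more than $M^{-c}$. The theorem does not restrict non-uniform rules for selecting the null vector, deflated null spaces, or small bases built from known generators. We have not optimized constants, and the threshold on $M$ that our proofs give is far beyond practical sizes. Theorem~\ref{thm:exact} has no such threshold.

\subsection{Open Problems}

\begin{itemize}
\item[(Q1)] \textbf{Intransitive groups.} For $M\ge3$ the trivial group is its own double centralizer, yet it has $p=1/2$. What replaces the index law?
\item[(Q2)] \textbf{The dihedral exponent.} Does $-\log_Mp(D_M)$ converge, and to what limit?
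\item[(Q3)] \textbf{A gap in every degree.} Is $p(G)$ bounded by $1/2$ for every transitive group that is not exact? Theorem~\ref{thm:index} gives $1/2+M^{-c}$ for large $M$.
\end{itemize}

\section{Conclusion}

Hungarian rounding on the span of a permutation group is exact precisely for centralizers of semiregular groups. For every transitive group, its success probability is the reciprocal of the index in the double centralizer, up to an inverse-polynomial error. Repetition compensates in polynomial time when the span has dimension $O(M)$, as for dihedral symmetry. For exchangeable blocks of size at least three, exponentially many trials are needed.

\section*{Appendix. Proof of Lemma~\ref{lem:assign}}

We use Gaussian hypercontractivity~\cite{nelson} in its two-function form: standard normal variables $\xi,\xi'$ that are jointly Gaussian with correlation $\rho$ satisfy $\E f(\xi)f'(\xi')\le\|f\|_{1+|\rho|}\|f'\|_{1+|\rho|}$.

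Put $\ell=\log M$, $d=\lceil\lambda\ell^5\rceil$ and $q=d/M$. Choose $u$ with $\Pr(\xi\ge u)=q$. Since $1\le\lambda\le\sqrt M$, we have $u=(1-o(1))\sqrt{2\log(M/\lambda)}$. Form the bipartite graph on rows and columns whose edges are the entries $B_{ab}\ge u$.

\emph{Degrees.} The degree $\Delta$ of any vertex has mean $d$. The squared correlations of an entry with the entries of its row sum to at most $\lambda$, because the covariance matrix $\Sigma$ of the row satisfies $\Sigma^2\preceq\lambda\Sigma$. The same holds in columns. So at most $\lambda\ell^4$ of these correlations exceed $\ell^{-2}$ in absolute value. For each such pair, both entries are edges with probability at most $q$. For the other pairs, hypercontractivity bounds this probability by
\[
q^{2/(1+|\rho|)}\le q^{2-2\ell^{-2}}\le q^2e^{2/\ell}.
\]
Hence $\E\Delta^2\le d\lambda\ell^4+d^2e^{2/\ell}=d^2(1+O(1/\ell))$, and $\E|\Delta-d|=O(d\ell^{-1/2})$.

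\emph{A large matching.} Deleting at most $\sum(\Delta-d)_+$ edges, where the sum is over all vertices, reduces the maximum degree to at most $d$. The expected number of remaining edges is $Md(1-O(\ell^{-1/2}))$. By K\H{o}nig's edge-coloring theorem they split into $d$ matchings. The largest has size $\nu$ with $\E(M-\nu)=O(M\ell^{-1/2})$.

\emph{Completion.} Extending this matching to a permutation gives $\opt(\mb B)\ge u\nu-(M-\nu)\|\mb B\|_\infty$. A union bound gives $\E\|\mb B\|_\infty^2=O(\ell)$. By Cauchy--Schwarz,
\begin{align*}
\E[(M-\nu)\|\mb B\|_\infty]&\le\sqrt{M\,\E(M-\nu)}\cdot O(\ell^{1/2})\\
&=O(M\ell^{1/4}).
\end{align*}
This is $o(Mu)$, so $\E\opt(\mb B)\ge(1-o(1))Mu$.\qed

\begin{thebibliography}{99}\small
\bibitem{thornton} M.~A. Thornton, ``Polynomial-time optimal group selection via the double-commutator eigenvalue problem,'' arXiv:2605.00834, 2026.
\bibitem{framework} M.~A. Thornton, ``Algebraic diversity: Principles of a group-theoretic approach to signal processing,'' arXiv:2604.19983, 2026.
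\bibitem{matched} M.~A. Thornton, ``Matched generators for the Karhunen--Lo\`eve transform: A double-commutator eigenvalue theory,'' arXiv:2607.08788, 2026.
\bibitem{tinhofer} G. Tinhofer, ``Graph isomorphism and theorems of Birkhoff type,'' \emph{Computing}, vol.~36, 1986.
\bibitem{godsil} C.~D. Godsil, ``Compact graphs and equitable partitions,'' \emph{Linear Algebra Appl.}, vol.~255, 1997.
\bibitem{ekp} S. Evdokimov, M. Karpinski, and I. Ponomarenko, ``Compact cellular algebras and permutation groups,'' \emph{Discrete Math.}, vol.~197/198, 1999.
\bibitem{bhnp} B. Baumeister, C. Haase, B. Nill, and A. Paffenholz, ``On permutation polytopes,'' arXiv:0709.1615.
\bibitem{mordant} G. Mordant and J. Segers, ``Maxima and near-maxima of a Gaussian random assignment field,'' arXiv:2004.14722.
\bibitem{lifshits} M. Lifshits and A. Tadevosian, ``Gaussian assignment process,'' arXiv:2107.04883.
\bibitem{ep} S. Evdokimov and I. Ponomarenko, ``On primitive cellular algebras,'' \emph{J. Math. Sci.}, vol.~107, 2001.
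\bibitem{babai} L. Babai, ``On the order of uniprimitive permutation groups,'' \emph{Ann. of Math.}, vol.~113, pp.~553--568, 1981.
\bibitem{fan} Z. Fan, C. Mao, Y. Wu, and J. Xu, ``Spectral graph matching and regularized quadratic relaxations I: The Gaussian model,'' arXiv:1907.08880.
\bibitem{bgm} L. Babai, D.~Yu. Grigoryev, and D.~M. Mount, ``Isomorphism of graphs with bounded eigenvalue multiplicity,'' in \emph{Proc. STOC}, 1982.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{dm} J.~D. Dixon and B. Mortimer, \emph{Permutation Groups}. Springer, 1996.
\bibitem{nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol.~12, 1973.
\end{thebibliography}

\end{document}
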